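# The price of forbidding late cancellations in partial fork-join systems with random slowdowns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a system with many servers in which a job is complete once any $k$ of its replicas finish. The service time of a replica is its known size times a random factor. The law of this factor is known, may depend on the size, and is arbitrary apart from a moment condition on the service times. We ask how much is lost if a replica in service cannot be cancelled before its job is complete.

First, we show that the maximal stable arrival rate shrinks by a factor of at most $c_k$, and that this is sharp for every $k$. Here $c_k$ is the value of an inspection problem for a Poisson process. Numerically $c_1\approx2.3645$, and we prove that $c_k=1+(1+o(1))\sqrt{(\log k)/k}$.

Second, we ask how much faster the servers must be to restore the optimal expected delay, at every load, once the number of servers is large. For $k=1$ the worst-case speed-up is exactly $c_1$. For every $k$ it lies between $c_k$ and $11/2$, and it is $1+(1+o(1))\sqrt{(\log k)/k}$ as $k\to\infty$.

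## 1. Introduction

Consider a large pool of servers, subject to random slowdowns, that processes jobs made of $k$ tasks. The tasks of a job can be encoded into any number of replicas, any $k$ of which complete the job. When a replica turns out to be slow, the dispatcher can respond in two ways.

1. **Replace it.** The replica is cancelled and a fresh one is started.
2. **Reinforce it.** Fresh replicas are started, while the slow one keeps its server until it finishes or its job leaves.

Zubeldia [14] studies optimal delay in this system and, for tractability, excludes the first response (his Assumption 2.3, "no late cancellations"). He points out that this can hurt performance. Our objective is to find out by how much.

It is not obvious that the loss is bounded. Suppose that a replica takes one unit of time with a small probability $p$, and an enormous time otherwise. With cancellations, each completion costs $1/p$ units of server time on average. Without them, every failed attempt holds a server for the rest of the job's life. Starting all replicas together does not solve the problem, since an occasional job then holds all of its servers for an enormous time. We show that the loss is nevertheless bounded, and that this example is the worst case for stability.

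### 1.1. Previous work

Models that separate task size from server slowdown originate with Gardner et al. [8]. For exponential slowdowns, [14] finds the stability region and a delay lower bound, together with policies that match the bound asymptotically in several regimes. For size-dependent slowdowns, it treats Block policies, which start all replicas of a job together. Late cancellations are excluded throughout.

The effect of redundancy on stability is studied in [7, 9, 12]. Wang, Joshi and Wornell [13] compare killing and keeping a straggler among policies that fork once. Aktaş, Peng and Soljanin [1] analyze delayed relaunch, and Badita, Parag and Aggarwal [3] analyze staggered replication. We are not aware of an earlier distribution-free comparison between the best policies with and without cancellations.

Two of our ingredients are known. The least expected work per completion when cancellations are allowed is the optimal restart cost of Luby, Sinclair and Zuckerman [11]. For $k=1$, our inspection problem is a one-sided version of the linear search problem [5]. Its optimality recursion and numerical solution appear in Baryshnikov and Zharnitsky [4], and it also arises in reservation scheduling [2]. The use of extra speed to compare classes of policies follows Kalyanasundaram and Pruhs [10].

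### 1.2. Our contribution

Throughout, task sizes and slowdown laws are known, service times have a finite moment of order greater than two, and policies may use timers and counters. Our policies are for fixed $k$ and sufficiently many servers.

1. We find the exact worst-case loss of stability region for every $k$ (Theorem 3.3).
2. For $k=1$, we show that the same constant is the exact worst-case speed-up needed to restore the optimal delay. For general $k$, we bound this speed-up and find its leading term as $k\to\infty$ (Theorem 4.3).
3. For large $k$, we determine the optimal delay for general size-dependent slowdowns, up to factors in the delay and the load that tend to one uniformly over all slowdown laws (Theorems 4.1 and 4.2). The lower bound allows both staggering and cancellations.

### 1.3. Outline of the paper

Section 2 describes the model and reduces it to a problem about one job. Section 3 deals with stability and Section 4 with delay. Section 5 lists open problems. Proofs are collected in the appendices.

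## 2. Modeling assumptions and performance metrics

There are $n$ identical servers with FIFO queues. Jobs arrive according to a Poisson process of rate $\lambda n/k$. All replicas of a job have the same size $X>0$, with $\mathbb E[X]=1$. The $i$-th replica to enter service requires time $T_i=X(1+S_i)$. Given $X$, the slowdowns $S_i\ge0$ are i.i.d., with a law that may depend on $X$. Different jobs are i.i.d. A job leaves, along with its remaining replicas, when $k$ of its replicas have finished. We call the law of $(X,S_1)$ the *slowdown model*.

**Assumption 2.1.** $\mathbb E[T_1^{2+\delta}]<\infty$ for some $\delta\in(0,1]$.

This assumption is in force throughout. On servers of *speed* $\sigma$, all service times are divided by $\sigma$. The speed is one unless stated otherwise.

### 2.1. Control policies

A policy decides when to create replicas, where to send them, and when to cancel them. It may use the slowdown model, the task sizes, randomization and the observed history. It learns about slowdowns only through completions. A completion takes precedence over a removal at the same instant.

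We call these policies **unrestricted**. A policy is **non-cancelling** if it never removes a replica from service before its job is complete. The non-cancelling policies are the admissible policies of [14], except that we do not require decisions to depend only on the queue state defined there.

### 2.2. Stability and performance metric

A policy is **stable** if it has a stationary regime in which every job starts finitely many replicas and leaves in finite time. We write $\mathbb E[W_n]$ for the expected time that a typical job spends in the system in that regime.

A **plan** is a policy for one job that has unlimited idle servers. It may use $X$ and a random seed, and it must almost surely complete the job with finitely many replicas. Let $D$ be its delay, and let $C$ be its **work**, that is, the total time its replicas spend in service.

A stable policy induces a plan, in which the state at the arrival and the randomness of all other jobs form the seed. The plan is non-cancelling if the policy is. By Little's law, $(\lambda n/k)\mathbb E[C]$ is the mean number of busy servers. Hence
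$$\mathbb E[D]=\mathbb E[W_n],\qquad \mathbb E[C]\le k/\lambda. \tag{2.1}$$
In large systems there is a converse.

**Lemma 2.1.** *Suppose that a plan has $\mathbb E[C]<k/\lambda$, and that its number of replicas has finite mean given $X$. For every $\epsilon>0$ and all large $n$, there is a stable policy whose expected delay is finite and at most $\mathbb E[D]+\epsilon$. The policy is non-cancelling if the plan is.*

Appendix B contains the proof.

## 3. The price in stability

Given $X=x$, let $F_x$ be the distribution function of a service time $T$. A **cutoff** is a number $s$ with $F_x(s)>0$. Define
$$m_x(s)=\mathbb E[\min\{T,s\}\mid X=x],\qquad \ell_x(s)=\frac{m_x(s)}{F_x(s)},\qquad \ell_x^*=\inf_s\ell_x(s).$$
If every replica is cancelled at age $s$, the expected work per completion is $\ell_x(s)$ [11].

### 3.1. An inspection problem

Let $\Pi$ be a unit-rate Poisson process on $[0,\infty)$, and let $\Gamma$ be its $k$-th point. An **inspection rule** chooses points $0=y_0\le y_1\le y_2\le\cdots$, where $y_j$ depends only on a random seed and on the restriction of $\Pi$ to $[0,y_{j-1}]$. It stops at the first index $N$ with $y_N\ge\Gamma$, which must be almost surely finite. Its *cost* is $y_1+\dots+y_N$. Let
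$$c_k=\frac1k\,\inf\,\mathbb E[y_1+\dots+y_N],$$
where the infimum is over all rules. In particular,
$$c_1=\inf_{y_j\uparrow\infty}\ \sum_{j\ge1}y_je^{-y_{j-1}}.$$
Numerically, $c_1\approx2.3645$ [4]. None of our proofs uses this value.

The **simple rule** is $y_j=j\,(k+\sqrt{k\log k})$. We denote its expected cost by $k\bar c_k$. Since each of its inspections costs at least $k$, it satisfies $\mathbb E[N]\le\bar c_k$.

**Lemma 3.1.** *We have $1\le c_k\le7/2$ for all $k$. As $k\to\infty$, both $c_k$ and $\bar c_k$ equal $1+(1+o(1))\sqrt{(\log k)/k}$.*

Appendix C contains the proof.

### 3.2. Replication in Poisson rounds

**Intuition behind the plan.** A slow replica cannot be removed, but its cost can be diluted by starting more replicas in later rounds. Each round then costs roughly as much as repeating all attempts made so far. This is the cost structure of the inspection problem. Using a Poisson number of replicas makes the comparison valid for every slowdown law.

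**Description of the plan.** Fix a cutoff $s$ and an inspection rule, and let $p=F_x(s)$. Call a replica *fast* if its service time is at most $s$, and *slow* otherwise.

- **Poisson Rounds (PR).** Work in rounds of length $s$ until the job is complete. At the beginning of round $j$, start a Poisson number of replicas with mean $(y_j-y_{j-1})/p$, and give them independent uniform labels in $(y_{j-1},y_j]$. At the end of the round, report the labels of the fast ones to the rule as the points of $\Pi$. A round in which no replica is started is skipped and takes no time.

The PR plan is non-cancelling.

**Main results.**

**Lemma 3.2.** *Suppose that the rule has finite expected cost. Given $X=x$, the number of replicas of the PR plan has finite mean, and*
$$\mathbb E[D]\le s\,\mathbb E[N],\qquad \mathbb E[C]\le\ell_x(s)\,\mathbb E[y_1+\dots+y_N].$$

Let $\lambda^{\rm u}$ be the supremum of the values of $\lambda$ for which a stable unrestricted policy exists for some $n$. Define $\lambda^{\rm nc}$ in the same way for non-cancelling policies.

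**Theorem 3.3.** *For every $k$ and every slowdown model,*
$$\lambda^{\rm u}=\frac1{\mathbb E[\ell_X^*]}\qquad\text{and}\qquad\frac{\lambda^{\rm u}}{c_k}\le\lambda^{\rm nc}\le\lambda^{\rm u}.$$
*For every $k$, the constant $c_k$ cannot be decreased, even if $X\equiv1$ and the slowdown takes only two values.*

Both results are proved in Appendix D. The formula for $\lambda^{\rm u}$ is the queueing form of the restart theorem of [11].

**Remark 3.1.** No such constant exists for the Block policies of [14]. Let $T=1$ with probability $p$, and $T=M$ otherwise. A block of $r$ replicas has expected work at least $r+(M-1)(1-p)^r$. The minimum of this over $r$ diverges as $M\to\infty$, while $\ell^*\le1/p$.

### 3.3. Main takeaways

Forbidding late cancellations costs a bounded factor, whereas also forbidding staggered starts can cost an unbounded one. The first factor tends to one as $k$ grows, because the completion of a large coded job removes its stragglers at a predictable time.

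## 4. The price in delay

### 4.1. Delay lower bound

A **random cutoff** is a random variable $\xi$, jointly distributed with $X$, such that $F_X(\xi)>0$. Define
$$\Phi(\lambda)=\inf\big\{\mathbb E[\xi]:\ \mathbb E[\ell_X(\xi)]\le1/\lambda\big\},$$
with $\inf\emptyset=\infty$. This function does not depend on $k$ or $n$.

**Theorem 4.1.** *Let $k\ge5$ and $\theta_k=1-2/\sqrt k$. For every slowdown model and every $n$, every stable unrestricted policy satisfies*
$$\mathbb E[W_n]\ge\theta_k\,\Phi(\theta_k\lambda).$$

Appendix E contains the proof.

**Remark 4.1.** Let the slowdowns be exponential with rate $\mu$ and independent of $X$, and suppose that $r^*=1/\lambda-1/\mu>1$. The cutoff with $F_x(s)=1/r$ is $s=x\big(1+\frac1\mu\log\frac r{r-1}\big)$, and it has $\ell_x(s)=x(r+1/\mu)$. Jensen's inequality gives
$$\Phi(\lambda)=1+\frac1\mu\log\frac{r^*}{r^*-1}.$$
Thus the large-$k$ bound in [14, Corollary 3.3] remains valid when late cancellations are allowed.

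### 4.2. Non-cancelling policies

Theorem 4.1 is nearly attained without cancellations.

**Theorem 4.2.** *Let $\gamma>\bar c_k$ and suppose that $\Phi(\gamma\lambda)<\infty$. For all large $n$, there is a stable non-cancelling policy with $\mathbb E[W_n]\le\gamma\,\Phi(\gamma\lambda)$.*

This is also proved in Appendix E. We now compare the two classes of policies directly. Call a pair $(\lambda,w)$ *attainable* for a slowdown model if, for some $n$, a stable unrestricted policy with arrival parameter $\lambda$ has expected delay $w<\infty$.

**Definition 4.1.** The **compensating speed** $\sigma_k$ is the infimum of the numbers $\sigma$ with the following property. For every slowdown model, every attainable $(\lambda,w)$ and all large $n$, there is a stable non-cancelling policy on $n$ servers of speed $\sigma$, with the same $\lambda$, such that $\mathbb E[W_n]\le w$.

**Theorem 4.3.**

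1. *$\sigma_1=c_1$.*
2. *For every $k$, we have $c_k\le\sigma_k\le11/2$. As $k\to\infty$, $\sigma_k=1+(1+o(1))\sqrt{(\log k)/k}$.*
3. *For every $k$ and $\gamma>c_k$, there is a constant $A=A(k,\gamma)$ with the following property. For every slowdown model, every attainable $(\lambda,w)$ and all large $n$, some stable non-cancelling policy with unit speed and arrival parameter $\lambda/\gamma$ has $\mathbb E[W_n]\le Aw$. There is no such constant if $\gamma<c_k$.*

Appendix F contains the proof.

### 4.3. Main takeaways

For single-task jobs, the speed-up that always restores stability also restores the optimal delay at every load. For every $k$, the constant $c_k$ is the exact threshold on the extra capacity needed to keep the delay within a bounded factor of the optimum. For large $k$, a near-optimal policy is obtained by choosing one cutoff for each job.

## 5. Conclusions and future work

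The worst-case cost of forbidding late cancellations is governed by an inspection problem that involves neither queues nor slowdowns. Two questions remain open.

1. Is $\sigma_k=c_k$ for every $k$? We have proved equality only for $k=1$, and that $\sigma_k-1\sim c_k-1$ as $k\to\infty$.
2. The PR plan uses the task size to set the length of a round. What can non-cancelling policies achieve with only an estimate of the size?

## Appendix A. Convenient notation

When the size is fixed, we drop the subscript $x$ and write $G=1-F$ and $\bar t(s)=\mathbb E[T\mid T\le s]$. The function $\bar t$ is nondecreasing, and both $\bar t$ and $\ell$ are right-continuous. Infima over cutoffs can therefore be taken over rational numbers, so near-minimizers can be chosen measurably in $x$.

A cutoff $s$ is **efficient** if $\ell(u)\ge\ell(s)$ for all $u\le s$, where $\ell=\infty$ when $F=0$. The function $\ell$ is lower semicontinuous, and infinite below $x$. Hence, for each cutoff $t$, it has a smallest minimizer on $(0,t]$. This minimizer is efficient.

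### A.1. The cutoffs of a plan

Fix a plan. Let $\tau_i\in[0,\infty]$ be the age at which the $i$-th replica to start would be removed from service if $T_i$ were infinite, either by cancellation or by the departure of the job. Set $\tau_i=0$ if that replica never starts.

Given the size, $\tau_i$ is independent of $T_i$. The replica finishes if and only if $T_i\le\tau_i$, and it is in service for a time $\min\{T_i,\tau_i\}$. Thus, for $f\ge0$,
$$\mathbb E[C]=\mathbb E\sum_im(\tau_i),\qquad \mathbb E\sum_if(T_i)\mathbf 1\{T_i\le\tau_i\}=\mathbb E\sum_i\int_{[0,\tau_i]}f\,dF. \tag{A.1}$$

**Lemma A.1.** *Fix the size. Every plan has $\mathbb E[C]\ge k\ell^*$. If $\mathbb E[D]<\infty$ and $L>1$, there is a cutoff $s\le L\,\mathbb E[D]$ with $k\ell(s)\le\mathbb E[C]/(1-1/L)$.*

*Proof.* If $D\le t$, at least $k$ replicas satisfy $T_i\le\min\{\tau_i,t\}$. By (A.1),
$$k\,\mathbb P(D\le t)\le\mathbb E\sum_iF(\min\{\tau_i,t\})\le\frac{\mathbb E[C]}{\min_{s\le t}\ell(s)}.$$
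For the first claim, let $t\to\infty$. For the second, take $t=L\,\mathbb E[D]$ and apply Markov's inequality. ∎

### A.2. Averaging over sizes

**Lemma A.2.** *Let $f_x(s)$ be either $s$ or $\bar t_x(s)$. Consider a plan with finite $\mathbb E[D]$ and $\mathbb E[C]$ such that, for all $a>0$ and almost all $x$,*
$$\inf_s\{af_x(s)+k\ell_x(s)\}\le\kappa\,\mathbb E[aD+C\mid X=x].$$
*Then for each $\kappa'>\kappa$ there is a random cutoff $\xi$ with $\mathbb E[f_X(\xi)]\le\kappa'\mathbb E[D]$ and $k\,\mathbb E[\ell_X(\xi)]\le\kappa'\mathbb E[C]$.*

*Proof.* Let $\mathcal A$ be the set of points $(d,c)$ that are coordinatewise at least $(\mathbb E[f_X(\xi)],k\,\mathbb E[\ell_X(\xi)])$ for some $\xi$. It is convex, since random cutoffs can be mixed. Choosing near-minimizers for each size gives
$$\inf_{(d,c)\in\mathcal A}(ad+bc)\le\kappa\,\mathbb E[aD+bC]$$
for all $a,b>0$, and hence for all $a,b\ge0$. If $\kappa'(\mathbb E[D],\mathbb E[C])\notin\mathcal A$, a separating line would have a nonzero normal $(a,b)\ge0$, for which the infimum is at least $\kappa'\mathbb E[aD+bC]$. This is a contradiction. ∎

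### A.3. Completing an inspection rule

Suppose that a rule has inspected $y$ and has not stopped. Its **default continuation** inspects $y+k,y+2k,\dots$. The number $N'$ of further inspections is stochastically at most $1+\Gamma/k$. Since $\mathbb E[\Gamma/k]=1$ and $\mathbb E[(\Gamma/k)^2]\le2$,
$$\mathbb E[N']\le2,\qquad\mathbb E[\text{further cost}]\le2y+k\,\mathbb E\Big[\frac{N'(N'+1)}2\Big]\le2y+\frac72k. \tag{A.2}$$

Take a rule of finite expected cost, and switch to the default continuation after $J$ inspections. This adds at most $\mathbb E[(2y_N+4k)\mathbf 1\{N>J\}]$ to the expected cost, which vanishes as $J\to\infty$. Hence $c_k$ is approached by rules with $\mathbb E[N]<\infty$.

## Appendix B. Proof of Lemma 2.1

### B.1. Truncating the plan

Follow the plan until time $R$, or until it is about to exceed $R$ replicas. If the job is still incomplete, start $k$ fresh replicas and take no further action.

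Let $H$ be the sum of the $k$ fresh service times, and let $\nu$ be the number of replicas of the original plan. Truncation adds at most $H$ to the delay and at most $(\nu+k)H$ to the work. Given $X=x$, these bounds are integrable, and the probability of truncation vanishes as $R\to\infty$. So, for any $\epsilon'>0$, there is an integer $R(x)$ for which both expected increases are below $\epsilon'$.

For sizes with $R(x)>R_0$, simply run $k$ replicas. This contributes at most $k\,\mathbb E[T_1\mathbf 1\{R(X)>R_0\}]$ to the expected delay and work, which vanishes as $R_0\to\infty$.

We may therefore assume that, for some constant $R$, the plan uses at most $R$ replicas and $D\le R+T_1+\dots+T_R$. In particular, $\mathbb E[D^{2+\delta}]<\infty$.

### B.2. The policy

Choose $\eta>0$ with $\mathbb E[C]\le(1-3\eta)k/\lambda$, and set
$$\Lambda=\lambda n/k,\qquad h=(1-2\eta)/\Lambda,\qquad g=\eta/\Lambda,\qquad J=\lceil n^{3/\delta}\rceil.$$
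Group the jobs into *sessions* of $J$ consecutive arrivals. Job $j$ arrives at time $a_j$ and is *released* at time
$$r_j=\max\{a_j,\ r_{j-1}+h+Z_{j-1}\},$$
with $r_1=a_1$. Here $Z_j=0$ unless job $j$ is the last of its session. In that case, $Z_j$ is the time from $r_j$ until all jobs of the session have left.

Released jobs follow the plan on idle servers. If a request for servers cannot be met, the session *overflows*. Its plans are then abandoned, and each of its incomplete jobs sends $k$ fresh replicas to server 1, immediately or upon release. This introduces no cancellations.

### B.3. One session

Condition on all arrival times and on the earlier sessions. This fixes the release times of the current session, which are at least $h$ apart. The estimates below are uniform in the conditioning.

Suppose first that the session has unlimited servers. An interval of length $L$ contains at most $L/h+1$ of the points $t-r_j$. Hence the expected number of replicas in service at a fixed time $t$ is at most $\mathbb E[C]/h+R\le(1-\eta)n+R$.

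An overflow can only begin when some job starts a replica. Given the randomness of that job, the other jobs contribute independent numbers of replicas in $[0,R]$ at that instant. By the Chernoff bound and a union bound, the overflow event $\mathcal O$ has probability at most $JRe^{-\kappa n}$ for large $n$, where $\kappa>0$ is a constant.

Let $Y$ be the sum of all $J(R+k)$ potential service times in the session. Its $L^{2+\delta}$ norm is $O(J)$, so Hölder's inequality gives $\mathbb E[Y^2\mathbf 1_{\mathcal O}]=o(1)$. Job $j$ leaves within $D_j+Y\mathbf 1_{\mathcal O}$ of its release, where $D_j$ is its delay with unlimited servers. For the last job of the session, it follows that
$$\mathbb E[Z_j^2]\le2\sum_{i=0}^{J-1}\mathbb E\big[((D-ih)^+)^2\big]+o(1)\le2\,\mathbb E\big[D^2\min\{J,1+D/h\}\big]+o(1).$$
Since $\min\{J,u\}\le J^{1-\delta}u^\delta$, this is at most a deterministic number $z^2=O(J^{1-\delta}n^\delta)$. By the choice of $J$, we have $gJ\to\infty$ and $z^2/(gJ)\to0$.

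### B.4. The wait before release

The waits $\omega_j=r_j-a_j$ satisfy $\omega_{j+1}=(\omega_j+h+Z_j-(a_{j+1}-a_j))^+$. Thus $\omega_j\le u_j+v_j$, where $u_1=v_1=0$ and
$$u_{j+1}=\big(u_j+h+g-(a_{j+1}-a_j)\big)^+,\qquad v_{j+1}=(v_j+Z_j-g)^+.$$
The first recursion describes an M/D/1 queue with load $1-\eta$, so $\mathbb E[u_j]\le1/(2\eta\Lambda)$.

For the second, we have $2gv_{j+1}\le(v_j+Z_j)^2-v_{j+1}^2$. Within a session $v_j$ is nonincreasing, so its last value is at most its session average. Let $\bar v$ be the average of $\mathbb E[v_j]$ over any number of initial sessions. Summing the inequality and using the conditional bound on $Z_j$ gives $2gJ\bar v\le2z\bar v+z^2$. Therefore
$$\bar v\le\frac{z^2}{2(gJ-z)}=o(1).$$

The system regenerates whenever the first job of a session has zero wait. By the bounds above, the expected waits of these first jobs have bounded averages. If one such wait is at most $K$, the next is zero with probability bounded away from zero, since a long enough interarrival time suffices. Regenerations thus have positive long-run frequency, so the cycles have finite mean. The renewal-reward theorem yields a stationary regime with $\mathbb E[W_n]\le\mathbb E[D]+o(1)$. ∎

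## Appendix C. Proof of Lemma 3.1

Since $y_N\ge\Gamma$, we have $c_k\ge1$. Taking $y=0$ in (A.2) gives $c_k\le7/2$.

**Upper bound.** Let $\beta=\sqrt{(\log k)/k}$ and $U=\Gamma/k$. Since $\sum_{j\ge3}j\,\mathbf 1\{U>j-1\}\le3(U-1)^2$,
$$c_k\le\bar c_k\le(1+\beta)\big[1+2\,\mathbb P(U>1+\beta)+3/k\big].$$
The Chernoff bound gives $\mathbb P(U>1+\beta)\le e^{-k(\beta-\log(1+\beta))}=O(k^{-1/2})$. Hence $\bar c_k\le1+\beta+O(k^{-1/2})$.

**Lower bound.** Let $h=\sqrt{k\log k}$, and fix $\epsilon\in(0,1)$ and a rule. The excess $\Xi=y_1+\dots+y_N-\Gamma$ is nonnegative.

Condition on the seed and on $\Pi$ restricted to $[0,h]$. Suppose that the number of points in $[0,h]$ is within $h^{2/3}$ of $h$, which has probability $1-o(1)$. For large $k$, the first inspection point $y^*>h$ is then determined and will be inspected. Moreover, $\Gamma-h$ is conditionally Erlang, and $\Gamma$ has conditional mean $k+o(\sqrt k)$.

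We have both $\Xi\ge y^*-\Gamma$ and $\Xi\ge y^*\mathbf 1\{\Gamma>y^*\}$. There are three cases.

- If $y^*\ge k+(1-\epsilon)h$, the conditional mean of $\Xi$ is at least $(1-\epsilon-o(1))h$.
- If $y^*\le k/2$, it is at least $h\,\mathbb P(\Gamma>k/2)=(1-o(1))h$.
- Otherwise, it is at least $(k/2)\,\mathbb P(\Gamma>k+(1-\epsilon)h)$. By the moderate deviation principle [6, Theorem 3.7.1], this probability is $k^{-(1-\epsilon)^2/2+o(1)}$. The bound therefore exceeds $h$ for large $k$.

These estimates are uniform over rules. Hence $kc_k\ge k+(1-\epsilon-o(1))h$. ∎

## Appendix D. Proof of Lemma 3.2 and Theorem 3.3

### D.1. The PR plan

Generate the labels from a Poisson process of rate $1/p$ marked with service times. The fast and slow labels form independent Poisson processes of rates $1$ and $\rho=(1-p)/p$. The rule sees only the first of these. At least $k$ replicas have finished by the end of round $N$, so $D\le sN$. The expected number of replicas is at most $\mathbb E[y_N]/p$.

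In round $j$, each new replica performs at most $\min\{T,s\}$ units of work, and each earlier slow replica performs at most $s$. Since $s(1-p)\le m(s)$, we have $s\rho\le\ell(s)$. The expected work in round $j$ is therefore at most
$$\mathbb E\Big[\big((y_j-y_{j-1})\ell(s)+y_{j-1}s\rho\big)\mathbf 1\{N\ge j\}\Big]\le\ell(s)\,\mathbb E\big[y_j\mathbf 1\{N\ge j\}\big].$$
Summing over $j$ proves Lemma 3.2. ∎

### D.2. The stability bounds

Lemma A.1 and (2.1) give $\lambda^{\rm u}\le1/\mathbb E[\ell_X^*]$.

Conversely, choose cutoffs $s(x)$ with $\ell_x(s(x))\le(1+\epsilon)\ell_x^*$. Running one replica at a time and cancelling it at age $s(X)$ has expected work at most $(1+\epsilon)k\,\mathbb E[\ell_X^*]$. The PR plan with the same cutoffs and a near-optimal rule has expected work at most $(1+\epsilon)^2c_kk\,\mathbb E[\ell_X^*]$. Lemma 2.1 now gives $\lambda^{\rm u}=1/\mathbb E[\ell_X^*]$ and $\lambda^{\rm nc}\ge\lambda^{\rm u}/c_k$.

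### D.3. Sharpness

Let $X\equiv1$. Let $T=1$ (fast) with probability $p\le1/2$, and $T=M=\lceil p^{-2}\rceil$ (slow) otherwise. Then $\lambda^{\rm u}\ge p$. We turn an arbitrary non-cancelling plan into an inspection rule.

Measure time from the first start. Condition on the first $k$ replicas being slow, which has probability $(1-p)^k$, and write $\mathbb E'$ for the conditional expectation. Let $\nu(t)$ be the number of further replicas started by time $t$.

At a time $t<\min\{D,M\}$, fewer than $k$ replicas have finished, and none of them is slow. Hence at least $\nu(t)+1$ replicas are in service. For $\theta\in[0,1)$, put $t_j=\theta+j-1$. Then
$$\int_0^1\sum_{j=1}^{M-1}(\nu(t_j)+1)\mathbf 1\{D>t_j\}\,d\theta\le C.$$
Fix $\theta$ such that the sum has conditional mean at most $\mathbb E'[C]$. Then fix $J\le M-1$ such that the $J$-th term has conditional mean at most $\mathbb E'[C]/(M-1)$.

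Let $z=-\log(1-p)\le1$. Realize the further replicas by declaring the $i$-th one fast exactly when $\Pi$ has a point in $((i-1)z,iz]$. Inspect at $y_j=z\nu(t_j)$ for $j\le J$, and use the default continuation afterwards.

This is a valid rule. No replica finishes by $t_1$, and a replica that finishes by $t_j$ was started by $t_{j-1}$. So $y_j$ depends only on the seed and on $\Pi$ restricted to $[0,y_{j-1}]$.

If inspection $j\le J$ takes place, then $\Pi$ has fewer than $k$ points in $[0,y_{j-1}]$, and so $D>t_j$. By (A.2),
$$kc_k\le z\,\mathbb E'[C]+\mathbb E'\big[(2y_J+4k)\mathbf 1\{D>t_J\}\big]\le\Big(z+\frac{4k}{M-1}\Big)\mathbb E'[C].$$
Since $\mathbb E[C]\ge(1-p)^k\,\mathbb E'[C]$, we obtain $\mathbb E[C]\ge(1-o(1))kc_k/p$ as $p\to0$, uniformly over non-cancelling plans. By (2.1), $\lambda^{\rm nc}\le(1+o(1))p/c_k$. ∎

## Appendix E. Proof of Theorems 4.1 and 4.2

The main step is a bound for a single job.

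**Lemma E.1.** *Fix the size and $a>0$, and let $V=\inf_s\{as+k\ell(s)\}$. Every plan satisfies*
$$\mathbb E[aD+C]\ge\Big(1-\frac3{2\sqrt k}\Big)V.$$

*Proof.* **Step 1: reductions.** Replace $T$ by $UT$, where $U$ is independent and uniform on $[1-\eta,1]$. This decreases $V$ by at most a factor $1-\eta$. A plan for $T$ can be simulated with no larger delay or work: when a replica finishes, sample $T$ given $UT$, and report the completion to the plan only at age $T$. Letting $\eta\to0$, we may thus assume that $F$ is continuous. Then completions are almost surely distinct, and exactly $k$ replicas finish. By (A.1), $\mathbb E\sum_iF(\tau_i)=k$.

Take $V/a$ as the unit of time, and let $\beta=k/a$. The definition of $V$ gives
$$\beta m(s)\ge(1-s)F(s)\quad\text{for all }s\ge0, \tag{E.1}$$
and we must show that $k\,\mathbb E[D]+\beta\,\mathbb E[C]\ge k-\frac32\sqrt k$.

**Step 2: a majorant.** Define
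$$Q(s)=\int_0^s(1-t)^+dF(t)-\beta m(s),\qquad I(s)=\int_0^sF(t)\,dt.$$
By (E.1), $Q\le I$ on $[0,1]$. Also, $Q$ is nonincreasing after $1$, and $Q(s)\le Q(t)+G(t)$ for $s\ge t$. For $t\in[0,1]$, let
$$\psi(t)=\max_{0\le s\le1}\big\{Q(s)-(I(s)-I(t))^+\big\}.$$
Then $\psi(0)=0$, $\psi\ge Q$, and the increments of $\psi$ lie between $0$ and those of $I$. Hence $\psi'=bF$ almost everywhere, for some function $b$ with values in $[0,1]$.

Since $\psi(1)=\max_{[0,1]}Q$, we have $\psi(1)-\psi(t)\le G(t)$. In particular, we may take $b=0$ wherever $\psi=\psi(1)$, which includes the set where $G=0$. Terms containing $b$ are read as zero there. Using $G^{-1/2}\le1+FG^{-1/2}$, we get
$$\int_0^1\frac{b(u)}{\sqrt{G(u)}}\,du\le1+\int_{\{\psi<\psi(1)\}}\frac{\psi'(u)}{\sqrt{\psi(1)-\psi(u)}}\,du\le3. \tag{E.2}$$

**Step 3: counting replicas by age.** Let $K_u$ be the number of replicas that finish at an age of at most $u$. Let $A_u$ be the number that stay in service beyond age $u$. For every $\tau$,
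$$\beta m(\tau)\ge\int_0^\tau(1-t)^+dF(t)-\int_0^1b(u)F(u)\mathbf 1\{\tau>u\}\,du.$$
Sum this over $\tau=\tau_i$, and use (A.1) together with $\mathbb E[A_u]=G(u)\sum_i\mathbb P(\tau_i>u)$. This gives
$$k\,\mathbb E[D]+\beta\,\mathbb E[C]\ge\int_0^1\mathbb E\Big[k\mathbf 1\{D>u\}+K_u-b(u)\frac{F(u)}{G(u)}A_u\Big]du.$$
If $D\le u$, then $K_u=k$ and $A_u=0$. If $D>u$, we use $K_u\ge b(u)K_u$. Consequently,
$$k\,\mathbb E[D]+\beta\,\mathbb E[C]\ge k-\int_0^1b(u)\,\mathbb E\Big[\Big(\frac{F(u)}{G(u)}A_u-K_u\Big)^+\Big]du. \tag{E.3}$$

**Step 4: a martingale bound.** Fix $u$ with $G(u)>0$. Put $\alpha_i=\min\{\tau_i,u\}$ and
$$Y_i=1-\frac{\mathbf 1\{T_i>\alpha_i\}}{G(\alpha_i)}.$$
This equals $1$ for replicas counted in $K_u$, equals $-F(u)/G(u)$ for those counted in $A_u$, and is nonpositive for all others. Hence
$$\sum_iY_i\le K_u-\frac{F(u)}{G(u)}A_u.$$

As in the analysis of the Kaplan–Meier estimator, write
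$$Y_i=\frac{\mathbf 1\{T_i\le\alpha_i\}}{G(T_i)}-\int_0^{\min\{T_i,\alpha_i\}}\frac{dF}{G^2}.$$
This is the integral of $1/G$ against the compensated completion process of replica $i$, up to age $u$. It is therefore the terminal value of a bounded mean-zero martingale in the filtration of the plan. These martingales have finite variation and no common jumps, so the $Y_i$ are orthogonal. Moreover,
$$\sum_i\mathbb E[Y_i^2]=\sum_i\mathbb E\Big[\frac{F(\alpha_i)}{G(\alpha_i)}\Big]\le\frac k{G(u)}.$$
Since $\sum_iY_i$ has mean zero, its negative part has mean at most $\frac12\sqrt{k/G(u)}$. Inserting this in (E.3) and applying (E.2) completes the proof. ∎

**Proof of Theorem 4.1.** We may assume that $\mathbb E[W_n]<\infty$. Apply Lemmas E.1 and A.2 to the induced plan, with $f_x(s)=s$ and $\kappa'=1/\theta_k$. By (2.1), the resulting random cutoff satisfies $\mathbb E[\xi]\le\mathbb E[W_n]/\theta_k$ and $\mathbb E[\ell_X(\xi)]\le1/(\theta_k\lambda)$. ∎

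**Proof of Theorem 4.2.** Choose $\xi$ with $\mathbb E[\ell_X(\xi)]\le1/(\gamma\lambda)$ and $\bar c_k\mathbb E[\xi]<\gamma\Phi(\gamma\lambda)$. By Lemma 3.2, the PR plan with cutoff $\xi$ and the simple rule has
$$\mathbb E[D]\le\bar c_k\,\mathbb E[\xi],\qquad\mathbb E[C]\le k\bar c_k\,\mathbb E[\ell_X(\xi)]. \tag{E.4}$$
The second bound is less than $k/\lambda$, so Lemma 2.1 applies. ∎

## Appendix F. Proof of Theorem 4.3

### F.1. General $k$

**Lower bounds.** Let $\sigma<c_k$. By Theorem 3.3, there are a slowdown model and a $\lambda$ with $\sigma\lambda^{\rm nc}<\lambda<\lambda^{\rm u}$. By Appendix D.2 and Lemma 2.1, some pair $(\lambda,w)$ is attainable. However, no non-cancelling policy is stable at speed $\sigma$, or at unit speed with arrival parameter $\lambda/\sigma$. This proves $\sigma_k\ge c_k$ and the last assertion of part 3.

**Upper bounds.** Let $(\lambda,w)$ be attainable. Apply Lemma A.1 to the induced plan for each size. Use the resulting cutoffs in a PR plan whose rule has expected cost $kc'$. By Lemma 3.2 and (2.1), this plan has
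$$\mathbb E[D]\le L\,\mathbb E[N]\,w,\qquad\mathbb E[C]\le\frac{c'}{1-1/L}\cdot\frac k\lambda.$$

For part 3, use Appendix A.3 to choose a rule with $c'<\gamma$ and $\mathbb E[N]<\infty$. Then choose $L$ with $c'/(1-1/L)<\gamma$, and apply Lemma 2.1.

Next take $y_j=jk$ and $L=11/4$. By (A.2), both factors in the display are at most $11/2$. Speed $\sigma$ divides both delay and work by $\sigma$, so Lemma 2.1 gives $\sigma_k\le11/2$.

Finally, for $k\ge5$, use the random cutoff from the proof of Theorem 4.1 in (E.4). This gives $\sigma_k\le\bar c_k/\theta_k$, and Lemma 3.1 completes part 2.

### F.2. The optimal rule for $k=1$

**Lemma F.1.** *The infimum defining $c_1$ is attained by a sequence $0=y_0<y_1<y_2<\cdots$. With $B=\sum_{j\ge1}e^{-y_j}$, this sequence satisfies*
$$c_1=1+B+y_1,\qquad y_1>0.74,\qquad B<0.63.$$

*Proof.* **Existence.** If $y_2\le1$, deleting $y_1$ changes the expected cost by $y_2(1-e^{-y_1})-y_1\le0$. So we may take a minimizing sequence of rules with $y_2>1$ and expected cost at most $4$. These satisfy $y_j\le4e^{y_{j-1}}$, so a subsequence converges coordinatewise. By Fatou's lemma, the limit has $\sum_jy_je^{-y_{j-1}}\le c_1$. Together with $y_2\ge1$, this forces $y_j\to\infty$. Deleting repeated values gives a strictly increasing minimizer.

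**Optimality conditions.** Differentiating with respect to $y_j$ gives the recursion of [4],
$$y_j-y_{j-1}=\log y_{j+1},\qquad j\ge1. \tag{F.1}$$
Hence $c_1=y_1+\sum_{j\ge1}y_{j+1}e^{-y_j}=y_1+1+B$.

Adding $t$ to every $y_j$ with $j\ge1$ changes the expected cost to $y_1+t+e^{-t}(1+B+tB)$. Its second derivative at $t=0$ is $1-B$, so $B\le1$. If $y_1\le1/4$, then $y_2=e^{y_1}<1.29$ and $B>e^{-1/4}+e^{-1.29}>1$. Thus $y_1>1/4$.

**Excluding $y_1\in[0.25,0.74]$.** Consider the positive vectors $(z_1,\dots,z_5)$ that satisfy
$$z_j-z_{j-1}<\log z_{j+1}\quad(1\le j\le5),\qquad\text{where }z_0=0\text{ and }z_6=z_5.$$
They form a convex set. By direct evaluation, this set contains
$$(0.25,\ 1.29,\ 2.83,\ 4.67,\ 6.3)\quad\text{and}\quad(0.74,\ 2.096,\ 3.881,\ 5.96,\ 8).$$
If $y_1\in[0.25,0.74]$, it therefore contains a vector with $z_1=y_1$. For this vector $z_2>y_2$, so
$$\vartheta=\max_{2\le j\le5}\frac{z_j-y_1}{y_j-y_1}>1.$$
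For $3\le j\le6$, we have $z_j\le\vartheta y_j$ and $y_j\ge y_3=\exp(e^{y_1}-y_1)\ge e$. Hence $\log z_j\le\vartheta\log y_j$. By (F.1), for $2\le j\le5$,
$$z_j-y_1<\sum_{i=2}^j\log z_{i+1}\le\vartheta\sum_{i=2}^j\log y_{i+1}=\vartheta(y_j-y_1).$$
This contradicts the definition of $\vartheta$. So $y_1>0.74$.

**Bounding $B$.** Now (F.1) gives $y_2>2.095$, $y_3>3.88$, and $y_j-y_{j-1}>1.35$ for $j\ge2$. Therefore
$$B<e^{-0.74}+e^{-2.095}+\frac{e^{-3.88}}{1-e^{-1.35}}<0.63.\qquad∎$$

### F.3. The upper bound for $k=1$

The rule that minimizes the bound on the work also controls the delay, with the same constant.

**Lemma F.2.** *Let $k=1$, and fix the size and an efficient cutoff $s$. The PR plan with the rule of Lemma F.1 has $\mathbb E[C]\le c_1\ell(s)$ and $\mathbb E[D]\le c_1\bar t(s)$.*

*Proof.* The bound on the work follows from Lemma 3.2. Write $\ell=\ell(s)$, $\bar t=\bar t(s)$, $\rho=G(s)/F(s)$ and $\Delta_j=y_j-y_{j-1}$. Note that $\ell=\bar t+\rho s$.

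The expected time spent in round $N$ is at most $\bar t$, since that round contains a fast replica. A round $j<N$ takes time only if it starts a slow replica. Hence
$$\mathbb E[D]\le\bar t+s\sum_{j\ge1}e^{-y_j}(1-e^{-\rho\Delta_j}). \tag{F.2}$$
If $\rho=0$ we are done, so let $\rho>0$.

By efficiency, $m'=1-F\ge1-m/\ell$ almost everywhere on $[0,s]$. Integrating gives $G(s)=1-m(s)/\ell\le e^{-s/\ell}$, that is,
$$s\le(\bar t+\rho s)\log(1+1/\rho).$$
For $v\ge0$ we have $\log(1+v)\le v(6+v)/(6+4v)$. Indeed, the difference vanishes at $0$ and has derivative $4v^3/((1+v)(6+4v)^2)$. Taking $v=1/\rho$ and rearranging, we get
$$s\le\Big(2+\frac1{3\rho}\Big)\bar t.$$

Next, $\sum_j\Delta_je^{-y_j}\le\int_0^\infty e^{-y}dy=1$. By Jensen's inequality, the sum in (F.2) is at most $B(1-e^{-t})$, where $t=\rho/B$. Therefore
$$\frac{\mathbb E[D]}{\bar t}\le1+B+\Big[B(1-2e^{-t})+\frac{1-e^{-t}}{3t}\Big].$$
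The first term in the bracket increases with $t$, and the second decreases. On each of the intervals $(0,1]$, $[1,2]$, $[2,3]$ and $[3,\infty)$, bound each term at its worse endpoint, using $B<0.63$. The resulting bounds on the bracket are $0.50$, $0.68$, $0.72$ and $0.74$. The bracket is thus less than $y_1$, and
$$\mathbb E[D]\le(1+B+y_1)\,\bar t=c_1\bar t.\qquad∎$$

It remains to compare the pair $(\bar t,\ell)$ with an arbitrary plan. Fix the size and $a>0$, and let $v=\inf_s\{a\bar t(s)+\ell(s)\}$. Then $m(s)\ge\mathbb E[(v-aT)\mathbf 1\{T\le s\}]$ for all $s$. Applying this at $\min\{s,v/a\}$ gives
$$m(s)\ge\mathbb E\big[(v-aT)^+\mathbf 1\{T\le s\}\big],\qquad0\le s\le\infty.$$
Some replica finishes, and its service time is at most $D$. By (A.1), every plan therefore satisfies
$$\mathbb E[C]\ge\mathbb E\sum_i(v-aT_i)^+\mathbf 1\{T_i\le\tau_i\}\ge v-a\,\mathbb E[D].$$

Thus Lemma A.2 applies with $f_x=\bar t_x$ and $\kappa=1$. If $(\lambda,w)$ is attainable and $\kappa'>1$, it yields a random cutoff with
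$$\mathbb E[\bar t_X(\xi)]\le\kappa'w,\qquad\mathbb E[\ell_X(\xi)]\le\kappa'/\lambda.$$
Replace $\xi$ by the smallest minimizer of $\ell_X$ on $(0,\xi]$. The new cutoff is efficient, and neither expectation increases.

By Lemma F.2, the corresponding PR plan has $\mathbb E[D]\le c_1\kappa'w$ and $\mathbb E[C]\le c_1\kappa'/\lambda$. At any speed $\sigma>c_1\kappa'$, Lemma 2.1 turns it into a stable non-cancelling policy with $\mathbb E[W_n]\le w$ for all large $n$. Letting $\kappa'\downarrow1$ gives $\sigma_1\le c_1$, which proves part 1. ∎
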